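\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\HH{\mathbb{H}}
\def\BB{\mathbb{B}}
\def\cU{\mathcal{U}}
\def\cD{\mathcal{D}}
\def\cJ{\mathcal{J}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{When One Switching Threshold Is Enough in a Constrained Discounted Capacity Expansion Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Costa and Dufour illustrate their linear programming formulation for piecewise deterministic Markov processes with a capacity expansion problem. In it, the construction rate adopted at the next demand must be fixed in advance through a single threshold. We determine when this restriction costs nothing, compared with a free choice of rate at every demand and completion. The system starts empty and builds only when there is unmet demand. Unmet demand carries a nondecreasing convex penalty of polynomial growth, and the expected discounted outlay is limited by a budget.

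The threshold is lossless for all such penalties, all outlay rates and all budgets if and only if there is a single construction rate and the discount and demand rates satisfy an explicit inequality. The optimal strategy then never interrupts a project and does not depend on the penalty. With the project duration as time unit, the inequality holds if the discount and demand rates sum to at most $2$, and fails if they sum to at least $5$. In light traffic the critical discount rate is $2.8214\ldots$ For large discount rates, no fixed number of thresholds serves all penalties.
\end{abstract}

\noindent{\small\textbf{Keywords:} Piecewise Deterministic Markov Processes, Capacity Expansion, Discounted Cost, Constraints, Linear Programming, Preemption

\noindent\textbf{AMS subject classification:} Primary 90C40; Secondary 93E20, 90B22}

\section{Introduction}

A piecewise deterministic Markov process (PDMP) moves along a flow and jumps either at a random rate or on reaching a boundary \cite{davis93}. Costa and Dufour \cite{CD} reduced the constrained discounted control of such a process to a linear program. Their controller acts only at jump times, where it chooses the parameter of a prescribed profile $\ell$ that governs the next jump. Their main example \cite[Section 7.2]{CD} is a version of the capacity expansion model of Davis, Dempster, Sethi and Vermes \cite{DDSV}. There the profile is a threshold: at the next demand the construction rate is kept if the project has not yet reached a chosen stage, and is changed otherwise. The linear program yields the best strategy of this form.

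The purpose of this paper is to decide whether anything is lost by using this form. We compare it with a controller who picks the new rate freely after seeing each jump. The cost is a nondecreasing convex penalty on unmet demand, of polynomial growth, and the constraint is one budget. The system starts empty and does not build in the absence of unmet demand.

Take the shortest project duration as the unit of time. Let $\alpha$ be the discount rate and $\lambda$ the demand rate, let $\Phi$ be the positive root of $\Phi=\alpha+\lambda(1-e^{-\Phi})$, and set $\sigma=\lambda e^{-\Phi}$. We prove that the threshold is lossless for all penalties, outlay rates and budgets if and only if there is just one positive construction rate and
\begin{equation}\label{star}
\frac{1-e^{-\Phi}}{1-e^{-\alpha}}\;\le\; e^{\sigma}+\frac{\Phi}{\alpha}\,e^{\alpha+\lambda}\,(e^{\sigma}-1-\sigma).
\end{equation}
With one rate, the threshold turns out to be either superfluous or insufficient: for a given penalty, it is lossless at all budgets exactly when projects never need to be interrupted. One might expect this always to be so, since during a project the backlog can only grow and the remaining work can only shrink. It is so for all penalties precisely when \eqref{star} holds.

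With one rate the model is an M/D/1 queue with a removable server. The uninterrupted strategies that appear below are the $N$-policies of Yadin and Naor \cite{YN} and Heyman \cite{Hey}, randomized as in Feinberg and Kim \cite{FK}. The closest optimality results known to us are those of Glazebrook, Lumley and Ansell \cite{GLA} and Ni\~no-Mora \cite{NM}, who obtain indices and optimal queue-length thresholds for M/G/1 queues with convex costs. Service is nonpreemptive by assumption in those works, and we do not claim optimality within that class as new. Our concern is the comparison with strategies that may interrupt, for which we know of no earlier exact criterion. In \cite{DDSV} the rate can be changed at any time, and optimal policies are computed numerically. General results for PDMPs controlled between jumps can be found in \cite{CDP}, and the cost of holding actions fixed in jump control is studied in \cite{Zhong}.

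We use the occupation measures of \cite{CD} and construct solutions of the dual program. With one rate these come from an optimal stopping equation, in the spirit of the Gittins index \cite{Git} and of the link between monotone control and stopping \cite{KS}. This leaves infinitely many inequalities to be checked, over all penalties, levels and stages of a project. The main step is a sign-change argument, of the kind used in total positivity \cite{Kar}, which shows that all of them follow from a single one.

Section \ref{sec2} describes the problem, and Section \ref{sec3} introduces the operators. Section \ref{sec4} contains the duality results and a test for a strict loss. The first main result, Theorem \ref{thm1} in Section \ref{sec5}, treats one rate and a given penalty. Section \ref{sec6} gives the exact range, in Theorem \ref{thm2} for one rate and Theorem \ref{thm3} for several. Section \ref{sec7} evaluates \eqref{star} and constructs penalties that need many thresholds. The sign-change argument is in the Appendix.

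\section{Notation and Problem Formulation}\label{sec2}

\subsection{Notation}

We write $\NN=\{0,1,\ldots\}$, $x^{\pm}=\max\{\pm x,0\}$, $I_A$ for the indicator of $A$, and $\mu(w)=\int w\,d\mu$. For $v\ge1$, $\BB_v$ is the Banach space of Borel functions with $\sup|w|/v<\infty$. If $w$ is a function of $(r,m)\in(0,1]\times\NN$, then $w_m(r)=w(r,m)$. A prime denotes the derivative in $r$, and a value at $r=0$ is a limit from the right.

\subsection{Problem Formulation}

Demands arrive according to a Poisson process $N(t)$ of rate $\lambda>0$. A project requires an amount $\tau$ of work and meets one demand. In mode $j\in\{0,\ldots,\kappa\}$ the work proceeds at rate $\gamma_j$, where $0=\gamma_0<\gamma_1<\cdots<\gamma_\kappa$. The discount rate is $\alpha>0$. We choose units so that $\tau=\gamma_\kappa=1$. In other units, $\alpha$ and $\lambda$ are to be multiplied by $\tau/\gamma_\kappa$.

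The state $(R(t),M(t),J(t))$ consists of the work remaining on the current project, the level of unmet demand and the mode. The flow takes $(r,m,j)$ to $(r-\gamma_jt,m,j)$. A demand sends $(r,m)$ to $(r,m+1)$, and a completion sends $(0,m)$ to $(1,m-1)$. The mode can change only at these jumps.

In \cite{CD} the level belongs to $\NN$. To keep it there, we allow only mode $0$ at level $0$. Thus $(R,M)$ takes its values in
\[
Y=\{(1,0)\}\cup Y_1,\qquad\text{where } Y_k=(0,1]\times\{k,k+1,\ldots\}.
\]
The jump times are $0=T_0<T_1<\cdots$, and the state at $T_n$ is $(R_n,M_n,J_n)$. As suggested in \cite{CD}, the initial state is $(1,0,0)$.

\begin{definition}
A strategy is a choice of the modes $J_n$, adapted to a filtration in which $N$ is a Poisson process of rate $\lambda$. In particular it may randomize. The set of all strategies is $\cU$.

A strategy belongs to $\cU_\ell$ if, whenever $J_n=j\ge1$, it selects at time $T_n$ a profile of the form
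\begin{equation}\label{profile}
\pi(s)=j\ \text{ for } s>a,\qquad \pi(s)=j'\ \text{ for } s\le a,
\end{equation}
and sets $J_{n+1}=\pi(R_{n+1})$ if the next jump is a demand.

For $\kappa=1$ and $K\in\NN$, the class $\cU_K$ is defined in the same way, with $\pi$ any $\{0,1\}$-valued step function that changes value at most $K$ times.
\end{definition}

\begin{remark}
Formula \eqref{profile} is the function $\ell$ of \cite[Section 7.2]{CD}, written in terms of remaining work. The class $\cU_\ell$ contains the Markov strategies considered there. The optimal strategies that we find in $\cU_\ell$ are stationary in the sense of \cite{CD}. Hence our results on $\cU_\ell$ also hold for that smaller class.
\end{remark}

Let $\HH$ be the set of nonconstant, nondecreasing, convex functions $h:\NN\to[0,\infty)$ of at most polynomial growth. For $h\in\HH$ put $B(m)=h(m)-h(m-1)$, $m\ge1$. The outlay per unit time in mode $j$ is $c_j$, with $c_0=0$ and $c_j>0$ for $j\ge1$. Define
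\[
\cD_0(U)=E^U\!\int_0^\infty e^{-\alpha t}h(M(t))\,dt,\qquad
\cD_1(U)=E^U\!\int_0^\infty e^{-\alpha t}c_{J(t)}\,dt,
\]
and, for a budget $d>0$,
\[
\cJ(h,d)=\inf\{\cD_0(U): U\in\cU,\ \cD_1(U)\le d\}.
\]
The corresponding infima over $\cU_\ell$ and $\cU_K$ are $\cJ_\ell(h,d)$ and $\cJ_K(h,d)$.

\begin{definition}
The threshold is \emph{lossless for $h$} if $\cJ_\ell(h,d)=\cJ(h,d)$ for every $d>0$.
\end{definition}

\section{Main Operators}\label{sec3}

This section introduces the discounted kernels of the embedded chain, and an operator on $C[0,1]$ that will be used to solve the dual problem. Put $q=\alpha+\lambda$. On $Y$ define
\[
G_0w(r,m)=\frac{\lambda}{q}\,w(r,m+1),\qquad L_0=\frac1q.
\]
For $j\ge1$ define, on $Y_1$,
\begin{align*}
G_jw(r,m)&=\frac{\lambda}{\gamma_j}\int_0^r e^{-q(r-s)/\gamma_j}w(s,m+1)\,ds+e^{-qr/\gamma_j}w(1,m-1),\\
L_j(r)&=(1-e^{-qr/\gamma_j})/q.
\end{align*}
Thus $G_j$ is the discounted law of the next post-jump position in mode $j$, and $L_j$ is the expected discounted time until that jump.

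\begin{lemma}\label{weight}
There are $\eta>0$ and $\beta<1$ such that $v(r,m)=e^{\alpha(1-r)/2+\eta m}$ satisfies $G_jv\le\beta v$ for all $j$.
\end{lemma}

\begin{proof}
We have $G_0v=e^\eta(\lambda/q)v$. For $j\ge1$ put $q_j=q-\alpha\gamma_j/2\ge\lambda+\alpha/2$. Then
\[
\frac{G_jv}{v}\le e^{\eta}\Big[\frac{\lambda}{q_j}\big(1-e^{-q_jr/\gamma_j}\big)+e^{-\alpha/2}e^{-q_jr/\gamma_j}\Big]
\le e^\eta\max\Big\{\frac{\lambda}{\lambda+\alpha/2},\,e^{-\alpha/2}\Big\}.
\]
It suffices to take $\eta$ small.
\end{proof}

Let $\Phi$ and $\sigma$ be as in the Introduction, and put $\rho=1-\alpha/\Phi$. Then
\begin{equation}\label{const}
q=\Phi+\sigma,\qquad \rho\Phi=\lambda-\sigma,\qquad \lambda-q\rho=\alpha\sigma/\Phi>0.
\end{equation}
For $f\in C[0,1]$ define the weighted mean $\av f$ and the positive operator $\cT$ by
\begin{align*}
\av f&=\frac{\Phi}{1-e^{-\Phi}}\int_0^1e^{-\Phi(1-s)}f(s)\,ds,\\
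\cT f(r)&=\lambda\int_0^1e^{-q(r-s)}\big(e^{\sigma(1-s)}-I_{\{s>r\}}\big)f(s)\,ds.
\end{align*}
They satisfy
\begin{equation}\label{Tprop}
(\cT f)'=\lambda f-q\cT f,\qquad \cT f(1)=\rho\av f,\qquad \cT f(0)=\rho\av{\cT f}.
\end{equation}
The first two identities are immediate. For the third, integrate
$(e^{-\Phi(1-r)}\cT f)'=e^{-\Phi(1-r)}(\lambda f-\sigma\cT f)$ over $[0,1]$ and use the second.

Define positive functions $F_m$, $m\in\ZZ$, by
\[
F_m(r)=\lambda\,\frac{1-e^{-\Phi}}{1-e^{-\alpha}}\,e^{-\alpha r}\quad(m\ge0),\qquad F_m=\cT F_{m+1}\quad(m\le-1).
\]

\begin{lemma}\label{Flem}
For every $m\in\ZZ$,
\begin{equation}\label{Fprop}
F_m'=\lambda F_{m+1}-qF_m,\qquad F_m(0)=\rho\av{F_m}+\lambda I_{\{m\ge0\}},\qquad F_{m-1}\le F_m.
\end{equation}
Moreover, $F_m(0)=F_{m-1}(1)$ for $m\le-1$, and $F_{-1}(r)=F_0(r)-\sigma e^{q(1-r)}$.
\end{lemma}

\begin{proof}
The two identities in \eqref{Fprop} are a direct computation for $m\ge0$. For $m\le-1$ they follow from \eqref{Tprop}, as does $F_m(0)=F_{m-1}(1)$. The difference $F_0-F_{-1}$ solves $y'=-qy$, and its value at $1$ is $F_0(1)-F_0(0)+\lambda=\sigma$. This gives the formula for $F_{-1}$. In particular $F_{-1}\le F_0$, and the remaining inequalities follow by applying $\cT$.
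\end{proof}

\section{Auxiliary Results}\label{sec4}

We first express the cost of a strategy through a dual solution. As in \cite[Section 4]{CD}, associate with $U\in\cU$ the occupation measures
\[
\mu_j^U(\Gamma)=\sum_{n\ge0}E^U\big[e^{-\alpha T_n}I_\Gamma(R_n,M_n)I_{\{J_n=j\}}\big].
\]
Lemma \ref{weight} gives $E^U[e^{-\alpha T_n}v(R_n,M_n)]\le\beta^n$, so $\mu^U_j(v)<\infty$. Conditioning at each jump time, we obtain for $w\in\BB_v$
\begin{equation}\label{balance}
\sum_j\mu_j^U(w-G_jw)=w(1,0),
\end{equation}
together with $\cD_0(U)=\sum_j\mu_j^U(hL_j)$ and $\cD_1(U)=\sum_jc_j\mu_j^U(L_j)$.

For a multiplier $\theta\ge0$ and $W\in\BB_v$ put
\begin{equation}\label{Vdef}
V_j=(h+\theta c_j)L_j+G_jW.
\end{equation}
By Lemma \ref{weight} and the contraction principle, the optimality equation
\begin{equation}\label{bellman}
W=\min_jV_j\ \text{ on } Y_1,\qquad W(1,0)=V_0(1,0),
\end{equation}
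has a unique solution in $\BB_v$. It depends continuously on $(\theta,c_1,\ldots,c_\kappa)$. Each $W_m$, $m\ge1$, extends continuously to $[0,1]$, because the iteration preserves this property. Differentiating \eqref{Vdef} gives, for $j\ge1$,
\begin{equation}\label{Vode}
\gamma_jV_j'=\theta c_j+q(V_0-V_j),\qquad V_j(0,m)=W(1,m-1).
\end{equation}
With this solution $W$, define the regret of $U$ by
\[
\cR_\theta(U)=\sum_j\mu_j^U(V_j-W)\ge0.
\]

\begin{proposition}\label{dual}
For every $U\in\cU$ we have $\cD_0(U)+\theta\cD_1(U)=W(1,0)+\cR_\theta(U)$. Consequently, if $\cR_\theta(U^*)=0$ and $\cD_1(U)\le\cD_1(U^*)$, then
\[
\cD_0(U)\ge\cD_0(U^*)+\cR_\theta(U).
\]
\end{proposition}

\begin{proof}
Take $w=W$ in \eqref{balance}.
\end{proof}

The next lemma is our test for a strict loss.

\begin{lemma}\label{loss}
Let $\mathcal V$ be $\cU_\ell$ or $\cU_K$. Fix $\theta\ge0$, $k\ge1$ and $\mathcal I\subset\{1,\ldots,\kappa\}$, and put $\nu(U)=\sum_{j\in\mathcal I}\mu_j^U(\{(1,k)\})$. Suppose that there are positive constants $C_1,C_2,C_3$ such that:
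\begin{enumerate}
\item[i)] $\nu(U)\ge C_1-C_2\cR_\theta(U)$ for all $U\in\cU$;
\item[ii)] $\int_0^1(V_{\pi(s)}-W)(s,k+1)\,ds\ge C_3$ for every profile $\pi$ that $\mathcal V$ allows in a mode $j\in\mathcal I$.
\end{enumerate}
Then, for some $d>0$, the constrained infimum over $\mathcal V$ is strictly larger than $\cJ(h,d)$.
\end{lemma}

\begin{proof}
Let $U^*$ always choose the smallest mode attaining the minimum in \eqref{bellman}. Its regret is zero, and $d=\cD_1(U^*)>0$ by i).

From the state $(1,k,j)$, the next jump leads to $(s,k+1)$ with discounted density at least $\lambda e^{-q/\gamma_1}$. For $U\in\mathcal V$, keep in $\cR_\theta(U)$ only the decisions that follow such jumps. This gives
\[
\cR_\theta(U)\ge\lambda e^{-q/\gamma_1}C_3\,\nu(U).
\]
Together with i), it shows that $\inf_{\mathcal V}\cR_\theta>0$. Now apply Proposition \ref{dual}.
\end{proof}

The last two lemmas serve to construct solutions of \eqref{bellman}. On $Y_1$ put
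\[
g^\theta(r,m)=e^{-qr}B(m)-\alpha\theta L_\kappa(r).
\]

\begin{lemma}\label{zlem}
Assume $c_\kappa=1$. Given $z\in\BB_v$, let $W=q^{-1}\sum_{i\ge0}G_0^i(h-z)$ and define $V_j$ by \eqref{Vdef}. Then $q(V_0-W)=z$ on $Y$, and
\[
q(V_\kappa-W)=\sum_{i\ge0}G_0^i\big(z-g^\theta-G_\kappa z\big)\quad\text{on } Y_1.
\]
\end{lemma}

\begin{proof}
The first claim says that $q(W-G_0W)=h-z$, which is clear. On $Y_1$ we have
\[
h-G_\kappa h=q(\mathrm{Id}-G_0)\big[(h+\theta)L_\kappa\big]+g^\theta,
\]
since both sides equal $h(m)-\lambda L_\kappa(r)h(m+1)-e^{-qr}h(m-1)$. The kernel $G_0$ is a multiple of the shift in $m$, so $G_\kappa G_0^i=G_0^iG_\kappa$ on $Y_1$. Therefore
\[
q(W-G_\kappa W)=q(h+\theta)L_\kappa+\sum_{i\ge0}G_0^i(g^\theta-z+G_\kappa z),
\]
which is the second claim.
\end{proof}

\begin{lemma}\label{integ}
Let $h(m)=\sum_ib_i(m-i)^+$ be a finite sum over $i\in\NN$, and put $F_m^h=\sum_ib_iF_{m-i}$. Let $\theta\in\RR$ and $k\ge1$. Suppose that, for all $m\ge k$,
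\begin{equation}\label{first}
w_m'=F^h_m-\Phi\theta-\Phi w_m,\qquad w_{m+1}(0)=B(m+1)+w_m(1).
\end{equation}
Then $w$ is bounded on $Y_k$, and $w_m'=-\alpha\theta-qw_m+\lambda w_{m+1}$ for all $m\ge k$.
\end{lemma}

\begin{proof}
Integrating \eqref{first} gives
\begin{equation}\label{ends}
w_m(1)=e^{-\Phi}w_m(0)+(1-e^{-\Phi})\big(\av{F_m^h}/\Phi-\theta\big).
\end{equation}
Since $B$ and the $F^h_m$ are uniformly bounded, so is $w$. By \eqref{const}, the defect $e_m=w_m'+\alpha\theta+qw_m-\lambda w_{m+1}$ equals
\[
F^h_m-\rho\Phi\theta+\sigma w_m-\lambda w_{m+1}.
\]
Using \eqref{const}, \eqref{Fprop} and \eqref{ends}, we find
\begin{align*}
e_m'+\Phi e_m&=(F^h_m)'+qF^h_m-\lambda F^h_{m+1}+(\lambda-\sigma-\rho\Phi)\Phi\theta=0,\\
e_m(0)&=F^h_m(0)-\rho\av{F^h_m}-\lambda B(m+1)=0.
\end{align*}
Hence $e_m=0$.
\end{proof}

\section{Equivalence Between a Lossless Threshold and Uninterrupted Construction}\label{sec5}

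Throughout this section $\kappa=1$. After rescaling the budget we may take $c_1=1$.

For $k\ge1$ and $p\in[0,1]$, let $U^{k,p}$ be the strategy that never interrupts a project and that, at $(1,m)$, starts one with probability $0$, $p$ or $1$ according as $m<k$, $m=k$ or $m>k$. It belongs to $\cU_\ell$, with $a=0$ in \eqref{profile}. Its coins can be tossed one jump in advance, so it is stationary in the sense of \cite{CD}.

\begin{lemma}
We have
\[
\cD_1(U^{k,p})=\Big(\frac\lambda q\Big)^k\Big[\frac1\alpha-\frac1\Phi\cdot\frac{1-p+pe^{-q}}{1-p+pe^{-\sigma}}\Big].
\]
\end{lemma}

\begin{proof}
The passage from $(1,m+1)$ to $(1,m)$ under uninterrupted work is an M/D/1 busy period. Its expected discount factor $x\in(0,1)$ solves the busy period equation $x=e^{-q+\lambda x}$, so $x=e^{-\Phi}$. Let $Z$ be the expected discounted idle time from $(1,k)$. Conditioning on the coin, and on the number of demands during the first project, gives
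\[
Z=(1-p)\frac{1+\sigma Z}{q}+p\Big[e^{-q}\,\frac{1+\lambda Z}{q}+(1-e^{-\sigma})Z\Big].
\]
Solve for $Z$ and use $\cD_1(U^{k,p})=(\lambda/q)^k(1/\alpha-Z)$.
\end{proof}

This outlay is continuous and strictly increasing in $p$, and tends to $0$ as $k\to\infty$. Also $U^{k,0}=U^{k+1,1}$. Hence, for $0<d\le\bar d:=\cD_1(U^{1,1})$, exactly one of these strategies has outlay $d$. We call it $U_d$, and we set $U_d=U^{1,1}$ for $d>\bar d$. Note that $U_d$ does not depend on $h$.

Fix $h\in\HH$. Let $u=u^\theta$ be the unique solution in $\BB_v$ of the stopping equation
\begin{equation}\label{stop}
u=g^\theta+G_1u^+\ \text{ on } Y_1,\qquad u(1,0)=0.
\end{equation}
Each $u_m$, $m\ge1$, is continuously differentiable on $[0,1]$, with
\begin{equation}\label{stopode}
u_m'=-\alpha\theta-qu_m+\lambda u_{m+1}^+,\qquad u_m(0)=B(m)+u_{m-1}^+(1).
\end{equation}

\begin{lemma}\label{ulem}
The following hold on $Y_1$.
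\begin{enumerate}
\item[a)] $u^\theta_m\le u^\theta_{m+1}$.
\item[b)] $u^\theta$ is continuous in $\theta$, and $u^\theta-u^{\theta'}\ge\alpha(\theta'-\theta)L_1$ for $\theta<\theta'$.
\item[c)] $u^\theta_m(r)\ge e^{-\alpha r}E[B(m+N(r))]-\theta(1-e^{-\alpha r})$.
\item[d)] If $\sup B\le\theta(e^\alpha-1)$, then $u^\theta_m(1)\le0$ for all $m$.
\item[e)] The solution of \eqref{bellman} satisfies $V_0-W=u^+/q$ and $u^-/q\le V_1-W\le u^-/\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $u\mapsto g^\theta+G_1u^+$ is an order-preserving contraction. It preserves monotonicity in $m$ because $B$ is nondecreasing, which gives a). It is continuous and nonincreasing in $\theta$, and so is its fixed point. Substituting this back into \eqref{stop} gives b).

Let $G_1^\circ$ be the integral part of $G_1$. Then $u\ge g^\theta+G_1^\circ u$, whereas the right-hand side of c) solves $w=g^\theta+G_1^\circ w$. This proves c).

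Under the hypothesis of d), the function $w=\theta(e^{\alpha(1-r)}-1)\ge0$ satisfies $w\ge g^\theta+G_1w$. Hence $u\le w$, and $w$ vanishes at $r=1$.

For e), apply Lemma \ref{zlem} with $z=u^+$. We obtain $q(V_0-W)=u^+$ and $q(V_1-W)=\sum_iG_0^iu^-$. By a), the last sum lies between $u^-$ and $(q/\alpha)u^-$. Thus both differences are nonnegative, and at each point one of them vanishes. So this $W$ is the solution of \eqref{bellman}.
\end{proof}

By c), $u^0_k(1)>0$. By b), there is therefore a unique $\theta_k>0$ with $u_k^{\theta_k}(1)=0$.

\begin{lemma}\label{reach}
If $u_k^\theta(1)>0$, then condition i) of Lemma \ref{loss} holds with $\mathcal I=\{1\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{ulem} d) there is $n>k$ with $B(n)>\theta(e^\alpha-1)$, and then $\min u_n>0$ by c). Put $\Gamma_n=(0,1]\times\{n\}$, and $\Gamma_m=\{(1,m)\}$ for $k\le m<n$. On all these sets $u\ge\varepsilon$ for some $\varepsilon>0$. By e), $\mu_0^U(\Gamma_m)\le q\cR_\theta(U)/\varepsilon$.

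No project ends before time $1$, so $(\mu^U_0+\mu^U_1)(\Gamma_n)\ge e^{-\alpha}P(N(1)\ge n)$. By \eqref{balance}, $(\mu^U_0+\mu^U_1)(\Gamma_{m-1})\ge e^{-q}\mu^U_1(\Gamma_m)$ for $k<m\le n$. Descending from $n$ to $k$ gives the claim.
\end{proof}

Removing the positive parts from \eqref{stopode} leads to a linear problem. For $k\ge1$, \emph{Problem} $\mathbf L_k$ asks for $\theta\in\RR$ and $w\in\BB_v$, defined on $Y_k$, such that
\begin{gather*}
w_m'=-\alpha\theta-qw_m+\lambda w_{m+1},\qquad w_{m+1}(0)=B(m+1)+w_m(1)\qquad(m\ge k),\\
w_k(0)=B(k),\qquad w_k(1)=0.
\end{gather*}
It has exactly one solution. Indeed, put $G^{(k)}w=G_1(wI_{Y_k})$. All the conditions but the last say that $w=g^\theta+G^{(k)}w$ on $Y_k$. For each $\theta$ this equation has a unique solution, which is affine and strictly decreasing in $\theta$. The last condition then determines $\theta$.

\begin{theorem}\label{thm1}
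Let $\kappa=1$ and $h\in\HH$. The following are equivalent.
\begin{enumerate}
\item[a)] The threshold is lossless for $h$.
\item[b)] $\cD_0(U_d)=\cJ(h,d)$ for every $d>0$.
\item[c)] For every $k\ge1$, the solution $w$ of Problem $\mathbf L_k$ is nonnegative on $Y_{k+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k$, let $(\theta,w)$ solve $\mathbf L_k$, and put $u=u^{\theta_k}$. We first show that
\begin{equation}\label{link}
w\ge0\text{ on }Y_{k+1}\quad\Longleftrightarrow\quad u_{k+1}\ge0.
\end{equation}
Since $u^+_{k-1}(1)=0$, we have $u=g^{\theta_k}+G^{(k)}u^+$ on $Y_k$. Moreover, $G^{(k)}$ charges only $Y_{k+1}$ and the point $(1,k)$, where both $u$ and $w$ vanish.

If $u_{k+1}\ge0$, then $u\ge0$ on $Y_{k+1}$ by Lemma \ref{ulem} a). So $(\theta_k,u)$ solves $\mathbf L_k$, and $w=u$. Conversely, if $w\ge0$ on $Y_{k+1}$, then $w=g^\theta+G^{(k)}w^+$. As in Lemma \ref{ulem} b), the solution of this equation is unique and strictly decreasing in $\theta$. Comparing values at $(1,k)$ gives $\theta=\theta_k$, and hence $w=u$. This proves \eqref{link}.

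c) $\Rightarrow$ b). Let $d\le\bar d$ and $U_d=U^{k,p}$. This strategy chooses mode $1$ only at $(1,k)$ and on $Y_{k+1}$, where $u^{\theta_k}\ge0$. It chooses mode $0$ only at points $(1,m)$ with $m\le k$, where $u^{\theta_k}\le0$. By Lemma \ref{ulem} e), $\cR_{\theta_k}(U_d)=0$, and Proposition \ref{dual} applies. For $d>\bar d$, note that $u^0\ge0$. Hence $\cR_0(U^{1,1})=0$, and $U^{1,1}$ minimizes $\cD_0$ over all of $\cU$.

b) $\Rightarrow$ a) holds because $U_d\in\cU_\ell$.

a) $\Rightarrow$ c). Suppose that c) fails at $k$. By \eqref{link}, $u^{\theta_k}_{k+1}(r_*)<0$ for some $r_*>0$. For $\theta$ slightly below $\theta_k$ we then have
\[
u^\theta_{k+1}(r_*)<0,\qquad u^\theta_{k+1}(0)\ge u^\theta_k(1)>0.
\]
So there are $\varepsilon>0$ and nondegenerate intervals $A_1$ and $A_2$, with $A_1$ to the left of $A_2$, such that $u_{k+1}^\theta\ge\varepsilon$ on $A_1$ and $u_{k+1}^\theta\le-\varepsilon$ on $A_2$. A profile \eqref{profile} is either $0$ throughout $A_1$ or $1$ throughout $A_2$. By Lemma \ref{ulem} e), condition ii) of Lemma \ref{loss} holds. Condition i) holds by Lemma \ref{reach}, so a) fails.
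\end{proof}

\section{The Exact Range of the Threshold}\label{sec6}

We now let the penalty vary. With one rate, a single penalty decides the question for all the others.

\begin{theorem}\label{thm2}
Let $\kappa=1$. The following are equivalent.
\begin{enumerate}
\item[a)] The threshold is lossless for every $h\in\HH$.
\item[b)] The threshold is lossless for $h(m)=(m-3)^+$.
\item[c)] For every $d>0$, the strategy $U_d$ is optimal in $\cU$ under the budget $d$ for all $h\in\HH$ simultaneously.
\item[d)] Inequality \eqref{star} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly c) $\Rightarrow$ a) $\Rightarrow$ b).

\emph{Step 1: a reformulation of \eqref{star}.} By Lemma \ref{Flem} and $\sigma e^q=\lambda e^\sigma$,
\[
F_{-2}(1)=F_{-1}(0)=\lambda\Big(\frac{1-e^{-\Phi}}{1-e^{-\alpha}}-e^\sigma\Big).
\]
The difference $D=F_{-2}-F_{-1}$ solves $D'=-qD-\lambda\sigma e^{q(1-r)}$ with $D(1)=\lambda(1-e^\sigma)$. Hence $D(r)=\lambda e^{q(1-r)}(1-e^\sigma+\sigma(1-r))$. Since $\rho\av{F_{-2}}=F_{-2}(0)=F_{-2}(1)+D(0)$, we get
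\[
\rho\big(F_{-2}(1)-\av{F_{-2}}\big)=\lambda e^q(e^\sigma-1-\sigma)-\frac\alpha\Phi F_{-2}(1).
\]
Thus \eqref{star} is equivalent to
\begin{equation}\label{star2}
F_{-2}(1)\ge\av{F_{-2}}.
\end{equation}

\emph{Step 2: the solution of $\mathbf L_k$ for $h(m)=(m-i)^+$, $i\in\NN$.} Here $F^h_m=F_{m-i}$ and $B(m)=I_{\{m>i\}}$. The numbers
\[
\vartheta_m=\frac{\av{F^h_m}}{\Phi}+\frac{B(m)}{e^\Phi-1}
\]
are nondecreasing in $m$, by \eqref{Fprop}. Solve \eqref{first} with $\theta=\vartheta_k$ and $w_k(0)=B(k)$. With the convention $w_{k-1}(1)=0$, equation \eqref{ends} becomes
\begin{equation}\label{ends2}
w_m(1)=e^{-\Phi}w_{m-1}(1)+(1-e^{-\Phi})(\vartheta_m-\vartheta_k),\qquad m\ge k.
\end{equation}
In particular $w_k(1)=0$. By Lemma \ref{integ}, $(\vartheta_k,w)$ is the solution of $\mathbf L_k$.

\emph{Step 3: b) $\Rightarrow$ d).} Take $i=3$ and $k=1$. Then $w_2(0)=0$ and
\[
w_2'(0)=F_{-1}(0)-\Phi\vartheta_1=F_{-2}(1)-\av{F_{-2}}.
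\]
Theorem \ref{thm1} gives $w_2\ge0$, so \eqref{star2} holds.

\emph{Step 4: d) $\Rightarrow$ c).} Take any $i$ and $k$ in Step 2, and let $m>k$. By \eqref{ends2} and \eqref{first}, $w_m(0)\ge0$ and $w_m(1)\ge0$.

We claim that $F^h_m-\Phi\vartheta_k$ is of type $(+,-)$, in the terminology of the Appendix. For $m\ge i$ this holds because the function is decreasing. For $m<i$, Lemma A shows that it is unimodal, and that
\[
F^h_m(0)=F^h_{m-1}(1)\ge\av{F^h_{m-1}}=\Phi\vartheta_{m-1}\ge\Phi\vartheta_k.
\]
This proves the claim. Now $(e^{\Phi r}w_m)'=e^{\Phi r}(F^h_m-\Phi\vartheta_k)$. So $e^{\Phi r}w_m$ is unimodal and nonnegative at both ends, and therefore $w_m\ge0$.

By Theorem \ref{thm1}, $U_d$ is optimal for each of the penalties $(m-i)^+$. Every $h\in\HH$ has the form $h(0)+\sum_{i\ge0}b_i(m-i)^+$ with $b_i\ge0$. Monotone convergence gives c).
\end{proof}

\begin{remark}
Under \eqref{star}, with $\kappa=1$, the strategy $U_d$ also solves every feasible problem obtained by adding upper bounds on the discounted costs of further penalties in $\HH$.
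\end{remark}

With several rates there is a loss for all values of $\alpha$ and $\lambda$, once the outlay is made slightly convex.

\begin{theorem}\label{thm3}
Let $\kappa\ge2$, and let $\alpha$, $\lambda$ and the rates $\gamma_j$ be arbitrary. There are $h\in\HH$ and $\varepsilon_0>0$ such that, if $c_j=\gamma_j+\varepsilon\gamma_j^2$ with $0<\varepsilon<\varepsilon_0$, then the threshold is not lossless for $h$.
\end{theorem}

\begin{proof}
We arrange that the first project is best started slowly. After one more demand, the top rate will be the only optimal one if much work remains, and will not be optimal if little remains.

\emph{Step 1: the penalty.} Let $h(m)=\sum_{i=0}^n(q/\lambda)^i(m-2-i)^+$, so that $B(1)=B(2)=0$ and $B(3)=1$. By \eqref{Fprop}, the derivative of $F_2^h$ telescopes:
\[
(F_2^h)'=\lambda F_0-q(q/\lambda)^nF_{-n}.
\]
By \eqref{const} and \eqref{Tprop}, $\cT1=\lambda/q-(\lambda/q-\rho)e^{q(1-r)}\le\rho$. Hence $F_{-n}\le\rho^nF_0(0)$. Since $q\rho<\lambda$, we can fix $n$ so that $F_2^h$ is strictly increasing. Put $\bar\theta=F_2^h(0)/\Phi$.

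\emph{Step 2: the solution of \eqref{bellman} for $\varepsilon=0$ and $0\le\theta\le\bar\theta$.} For $y\ge0$, solve \eqref{first} on $Y_2$ with $w_2(0)=y$. For $m\ge2$ we have $F^h_m\ge F^h_2>\Phi\theta$ on $(0,1]$, so $w>0$ on $Y_2$.

Apply Lemma \ref{zlem} with $z=w$ on $Y_2$, $z=y$ at level $1$, and $z(1,0)=0$. By Lemma \ref{integ}, $z=g^\theta+G_\kappa z$ on $Y_2$. Hence $W=V_\kappa$ there, and $W'=\theta+w$ by \eqref{Vode}. For $j\ge1$ and $m\ge1$ it follows that $u^j=q(V_0-V_j)$ satisfies
\[
(u^j_m)'+\frac q{\gamma_j}u^j_m=\lambda w_{m+1}-\alpha\theta,\qquad u^j_m(0)=B(m)+z(1,m-1).
\]
For $m\ge2$ we have $u_m^\kappa=w_m$. The difference $w_m-u_m^j$ vanishes at $0$ and satisfies
\[
(w_m-u^j_m)'+\frac q{\gamma_j}(w_m-u^j_m)=q\Big(\frac1{\gamma_j}-1\Big)w_m.
\]
Therefore $W=V_\kappa<V_j$ on $Y_2$ for all $0\le j<\kappa$.

At level $1$ we have
\[
u_1^j(1)=\int_0^1e^{-q(1-s)/\gamma_j}\big(S_\theta(s)+\lambda ye^{-\Phi s}\big)\,ds,
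\]
where
\[
S_\theta(s)=\lambda\int_0^se^{-\Phi t}\big(F_2^h(s-t)-\Phi\theta\big)\,dt-\alpha\theta.
\]
The coefficient of $y$ lies in $(0,\lambda/q)$. So exactly one $y\ge0$ satisfies $y=(\max_{j\ge1}u^j_1(1))^+$, and we choose this one. Then \eqref{bellman} holds on $Y_2$ and at $(1,0)$ and $(1,1)$. No kernel charges the other points of level $1$, so we may redefine $W$ there as $\min_jV_j$. We have thus found the solution of \eqref{bellman}.

\emph{Step 3: the critical multiplier.} For general $(\theta,\varepsilon)$ let
\[
\Theta(\theta,\varepsilon)=\max_{j\ge1}\,q(V_0-V_j)(1,1),
\]
computed from the solution of \eqref{bellman}. This function is continuous. By Step 2, for $\theta\le\bar\theta$, $\Theta(\theta,0)$ has the sign of
\[
\Psi(\theta)=\max_{j\ge1}\int_0^1e^{-q(1-s)/\gamma_j}S_\theta(s)\,ds.
\]
The function $\Psi$ is continuous and strictly decreasing, and $\Psi(0)>0$. For $\theta\le\bar\theta$, $S_\theta$ is strictly increasing in $s$. Also $S_{\bar\theta}(1)=\rho\av{F_2^h}-F_2^h(0)=-\lambda$, so $\Psi(\bar\theta)<0$. Let $\theta_*\in(0,\bar\theta)$ be the zero of $\Psi$.

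At $\theta_*$ the integral with $j=\kappa$ is strictly negative. Otherwise it would be zero, and $S_{\theta_*}$ would change sign once, from minus to plus. The ratio of the weights for $j=1$ and $j=\kappa$ is strictly increasing in $s$. The integral with $j=1$ would then be positive, contradicting $\Psi(\theta_*)=0$. Consequently, at $(\theta,\varepsilon)=(\theta_*,0)$,
\begin{equation}\label{strict}
V_\kappa(1,1)>V_0(1,1),\qquad V_\kappa(1,2)<V_j(1,2)\quad(0\le j<\kappa).
\end{equation}

\emph{Step 4: the perturbation.} Choose $0<\theta_-<\theta_*<\theta_+$ and $\varepsilon_0>0$ so that, for $\varepsilon<\varepsilon_0$, \eqref{strict} holds for all $\theta\in[\theta_-,\theta_+]$ and $\Theta(\theta_-,\varepsilon)>0>\Theta(\theta_+,\varepsilon)$. Given $\varepsilon\in(0,\varepsilon_0)$, pick $\theta$ in this interval with
\[
0<\Theta(\theta,\varepsilon)<\gamma_1\theta_-\varepsilon.
\]
At $(1,1)$ both $V_0$ and $V_\kappa$ now exceed $W$, while $\sum_j\mu^U_j(\{(1,1)\})\ge\lambda/q$ for every $U$. This gives condition i) of Lemma \ref{loss}, with $k=1$ and $\mathcal I=\{1,\ldots,\kappa-1\}$.

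Put $b=q(V_0(0,2)-W(1,1))$. We have $h(2)=h(1)$ and $W(0,3)\le V_\kappa(0,3)=W(1,2)$. Hence $V_0(0,2)\le V_0(1,1)$, that is, $b\le\Theta(\theta,\varepsilon)$. By \eqref{Vode}, $V_\kappa(0,2)=V_1(0,2)$ and
\[
(V_\kappa-V_1)'(0,2)=(1-\gamma_1)(\theta\varepsilon-b/\gamma_1)>0.
\]
Thus, at level $2$, $V_\kappa-W$ is bounded away from zero on an interval $A_1$ close to $0$. By \eqref{strict}, all $V_j-W$ with $j<\kappa$ are bounded away from zero on an interval $A_2$ close to $1$. If a profile \eqref{profile} with $j\in\mathcal I$ takes the value $\kappa$ somewhere in $A_2$, then it takes that value throughout $A_1$. This gives condition ii), and Lemma \ref{loss} applies.
\end{proof}

Theorems \ref{thm2} and \ref{thm3} together answer the question of the Introduction.

\begin{corollary}
The threshold is lossless for all $h\in\HH$ and all positive $c_1,\ldots,c_\kappa$ if and only if $\kappa=1$ and \eqref{star} holds.
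\end{corollary}

\begin{remark}
For $\kappa\ge2$ we do not determine the range when the outlay is restricted to be exactly $c_j=\gamma_j$. Nor do we estimate the size of the loss when there is one.
\end{remark}

\section{Examples}\label{sec7}

Subsection \ref{ss71} locates the boundary of the region \eqref{star}. Subsection \ref{ss72} shows that adding a fixed number of thresholds does not remove the loss.

\subsection{Short projects, long projects and light traffic}\label{ss71}

Let $x_*=2.8214\ldots$ be the positive root of $x=3(1-e^{-x})$.

\begin{proposition}
Inequality \eqref{star} holds if $\alpha+\lambda\le2$ and fails if $\alpha+\lambda\ge5$. For fixed $\alpha$ and all sufficiently small $\lambda$, it holds if $\alpha<x_*$ and fails if $\alpha>x_*$.
\end{proposition}

\begin{proof}
Put $\psi(x)=e^x-1-x$ and $\xi(x)=\psi(x)/x^2=\int_0^1(1-t)e^{xt}dt$. The function $\log\xi$ is convex, with derivative $1/3$ at $0$. Multiplying \eqref{star} by $e^\Phi(1-e^{-\alpha})$ turns it into
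\[
\psi(\lambda)-e^\Phi\psi(\sigma)\le\Phi\,\frac{1-e^{-\alpha}}{\alpha}\,e^{q+\Phi}\psi(\sigma).
\]
Divide by $e^{2\Phi}\psi(\sigma)=\lambda^2\xi(\sigma)$, and put $\delta=\lambda-\sigma=\Phi-\alpha$. The inequality becomes
\begin{equation}\label{star3}
\frac{\xi(\sigma+\delta)}{\xi(\sigma)}\le e^{-\Phi}+\Phi e^\sigma\,\frac{1-e^{-\alpha}}\alpha=E[e^{\delta X}].
\end{equation}
Here $X=(X_0+1/(e^\Phi-1))I_{\{X_0\le1\}}$, with $X_0$ exponential of rate $\Phi$. Note that
\[
E[X]=\frac{1-e^{-\Phi}}{\Phi},\qquad \sigma=\frac{\delta}{e^\Phi-1}<\frac{\Phi}{e^\Phi-1}<1.
\]

Let $q\le2$. Since $\sigma<1$ and $\lambda<2$, convexity bounds the logarithm of the left side of \eqref{star3} by $\delta\log(\xi(2)/\xi(1))<0.43\,\delta$. By Jensen's inequality, the logarithm of the right side is at least $\delta(1-e^{-2})/2>0.43\,\delta$.

Let $q\ge5$. Then $\Phi/(1-e^{-\Phi})>\Phi+\sigma\ge5$, which forces $\Phi>4.95$. For such $\Phi$,
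\[
E[e^{\Phi X}]=e^{-\Phi}+\Phi e^{\Phi/(e^\Phi-1)}\le1.04\,\Phi<e^{\Phi/3}.
\]
Since $\delta<\Phi$, Jensen's inequality gives $E[e^{\delta X}]<e^{\delta/3}$. The left side of \eqref{star3} is at least $e^{\delta/3}$.

Finally, let $\lambda\to0$ with $\alpha$ fixed. The two sides of \eqref{star3} are $1+\delta/3+o(\delta)$ and $1+\delta(1-e^{-\alpha})/\alpha+o(\delta)$. This gives the last assertion.
\end{proof}

\subsection{Penalties that need many thresholds}\label{ss72}

\begin{proposition}
Let $\kappa=1$, $\lambda>0$ and $K\in\NN$. For every sufficiently large $\alpha$ there are $h\in\HH$ and $d>0$ with $\cJ_K(h,d)>\cJ(h,d)$.
\end{proposition}

\begin{proof}
Take $c_1=1$ and $n=K+1$. For $1\le i\le n$ put
\[
t_i=\frac in,\qquad r_i=t_i-\frac1{2n},\qquad m_i=\lceil\alpha t_i\rceil,\qquad
\varphi_i(s)=e^{-\alpha s}\frac{(\lambda s)^{m_i}}{m_i!}.
\]
Define $h$ by $h(0)=0$ and $B(m)=\sum_iI_{\{m\ge m_i+2\}}/\varphi_i(t_i)$, and let $\theta=\alpha^{-2}$. By Lemma \ref{ulem} c),
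\[
u_2^\theta(t_i)\ge e^{-\lambda}-\theta,\qquad u_1^\theta(1)\ge\frac{\lambda e^{-\lambda}}{\alpha+2}-\theta.
\]
Both bounds are positive for large $\alpha$.

Since $u^0\ge0$, equation \eqref{stop} is linear when $\theta=0$. It shows that $u^0$ is the expected discounted sum of $B$ over the completions, when work continues until level $0$ is reached. Using $P(N(s)\ge m)\le(\lambda s)^m/m!$, we obtain
\[
u^0_2(r)\le\sum_{l\ge0}e^{-\alpha(r+l)}E[B(2+N(r+l))]\le\sum_{i=1}^n\sum_{l\ge0}\frac{\varphi_i(r+l)}{\varphi_i(t_i)}.
\]
Moreover,
\[
\frac{\varphi_i(s)}{\varphi_i(t_i)}\le\max\{1,s/t_i\}\,\exp\big\{-\alpha\big[s-t_i-t_i\log(s/t_i)\big]\big\}.
\]
Let $r\in\{r_1,\ldots,r_n\}$. Then $s=r+l$ never equals any $t_i$. So the square bracket is at least $C(1+l)$, for some $C>0$ depending only on $n$. Hence $u_2^0(r)=O(e^{-C\alpha})$. On the other hand, $\alpha\theta L_1(r)\sim\alpha^{-2}$. By Lemma \ref{ulem} b), $u_2^\theta(r)<0$ for large $\alpha$.

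Thus $u_2^\theta$ has alternating signs, and is bounded away from zero, on $2n$ disjoint intervals. A profile that takes the optimal value somewhere in each of them changes value at least $2n-1>K$ times. Every profile allowed in $\cU_K$ is therefore wrong on one whole interval. By Lemma \ref{ulem} e) and Lemma \ref{reach}, Lemma \ref{loss} applies with $k=1$.
\end{proof}

\section*{Appendix}

We prove here the property of the functions $F_m$ that was used in Theorem \ref{thm2}. The argument depends only on Section \ref{sec3}.

A continuous function $f$ on $[0,1]$ is \emph{of type $(+,-)$} if, for some $t\in[0,1]$, $f\ge0$ on $[0,t)$ and $f\le0$ on $(t,1]$. It is \emph{unimodal} if, for some $t\in[0,1]$, it is nondecreasing on $[0,t]$ and nonincreasing on $[t,1]$. We use three elementary facts. A function whose derivative is of type $(+,-)$ is unimodal. A unimodal function that is nonnegative at $0$ is of type $(+,-)$. A unimodal function that is nonnegative at $0$ and at $1$ is nonnegative.

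\begin{lemmaA}
Suppose that $F_{-2}(1)\ge\av{F_{-2}}$. Then every $F_m$ is unimodal, and $F_m(1)\ge\av{F_m}$ for all $m\le-2$.
\end{lemmaA}

\begin{proof}
For $m\ge0$, $F_m$ is decreasing. By Lemma \ref{Flem},
\[
e^{qr}F_{-1}'(r)=q\sigma e^q-\alpha F_0(0)e^{\lambda r}
\]
is decreasing, so $F_{-1}'$ is of type $(+,-)$. For $m\le-2$, \eqref{Fprop} gives
\begin{equation}\label{der}
F_m'=\cT(\lambda F_{m+2}-qF_{m+1})=\cT F_{m+1}',\qquad (e^{qr}F_m')'=\lambda e^{qr}F_{m+1}'.
\end{equation}
Hence $e^{qr}F_{-2}'$ is unimodal. By the hypothesis and \eqref{const},
\[
F_{-2}'(0)=\lambda F_{-2}(1)-q\rho\av{F_{-2}}\ge(\lambda-q\rho)\av{F_{-2}}\ge0.
\]
So $F_{-2}'$ is of type $(+,-)$, with change point $t$, say. By \eqref{der}, $e^{qr}F_{-3}'$ is unimodal.

We now check that $F_{-3}'$ is nonnegative at both ends. By \eqref{Tprop} and \eqref{der},
\[
F_{-3}'(1)=\lambda\int_0^1e^{-\Phi(1-s)}F_{-2}'(s)\,ds=\rho\av{F_{-2}'}=F_{-2}'(0)\ge0.
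\]
The factor $1-e^{-\sigma(1-s)}$ is nonnegative and decreasing in $s$. Therefore
\begin{align*}
F_{-3}'(0)&=\lambda e^q\int_0^1\big(1-e^{-\sigma(1-s)}\big)e^{-\Phi(1-s)}F_{-2}'(s)\,ds\\
&\ge e^q\big(1-e^{-\sigma(1-t)}\big)F_{-3}'(1)\ge0.
\end{align*}
It follows that $F_{-3}'\ge0$ on $[0,1]$. Since $\cT$ is positive, \eqref{der} gives $F_m'\ge0$ for all $m\le-3$. These $F_m$ are thus unimodal and satisfy $F_m(1)\ge\av{F_m}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CD} O.L.V. Costa and F. Dufour. A linear programming formulation for constrained discounted continuous control for piecewise deterministic Markov processes. arXiv:1402.6105, 2014.

\bibitem{CDP} O.L.V. Costa, F. Dufour and A.B. Piunovskiy. Constrained and unconstrained optimal discounted control of piecewise deterministic Markov processes. \emph{SIAM J. Control Optim.}, 54:1444--1474, 2016.

\bibitem{davis93} M.H.A. Davis. \emph{Markov Models and Optimization}. Chapman and Hall, London, 1993.

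\bibitem{DDSV} M.H.A. Davis, M.A.H. Dempster, S.P. Sethi and D. Vermes. Optimal capacity expansion under uncertainty. \emph{Adv. Appl. Probab.}, 19:156--176, 1987.

\bibitem{FK} E.A. Feinberg and D.J. Kim. Bicriterion optimization of an M/G/1 queue with a removable server. \emph{Probab. Engrg. Inform. Sci.}, 10:57--73, 1996.

\bibitem{Git} J.C. Gittins. Bandit processes and dynamic allocation indices. \emph{J. Roy. Statist. Soc. Ser. B}, 41:148--177, 1979.

\bibitem{GLA} K.D. Glazebrook, R.R. Lumley and P.S. Ansell. Index heuristics for multiclass M/G/1 systems with nonpreemptive service and convex holding costs. \emph{Queueing Syst.}, 45:81--111, 2003.

\bibitem{Hey} D.P. Heyman. Optimal operating policies for M/G/1 queuing systems. \emph{Oper. Res.}, 16:362--382, 1968.

\bibitem{KS} I. Karatzas and S.E. Shreve. Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM J. Control Optim.}, 22:856--877, 1984.

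\bibitem{Kar} S. Karlin. \emph{Total Positivity}, Vol. I. Stanford University Press, 1968.

\bibitem{NM} J. Ni\~no-Mora. Restless bandit marginal productivity indices, diminishing returns, and optimal control of make-to-order/make-to-stock M/G/1 queues. \emph{Math. Oper. Res.}, 31:50--84, 2006.

\bibitem{YN} M. Yadin and P. Naor. Queueing systems with a removable service station. \emph{Oper. Res. Quart.}, 14:393--405, 1963.

\bibitem{Zhong} T. Zhong. The optimal cost of holding actions fixed in jump control. arXiv:2605.24878, 2026.

\end{thebibliography}

\end{document}
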